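# A Short Convergence Proof for Anderson Mixing with Minimal Memory Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-AM is a version of Anderson mixing, due to Wei, Bao, Liu and Yang, that keeps a single pair of vectors. Its main guarantee has two parts. On a strongly convex quadratic it reproduces the conjugate gradient iterates. On a smooth function, its restarted form locally attains the conjugate gradient rate up to a second-order term. We give short, self-contained proofs of both parts at full strength. The first follows by writing each iteration in terms of one orthogonal projector. For the second, we scale a restart cycle to unit size, after which a single invariant, checked on four elementary operations, replaces the fifteen coupled estimates of the original argument. The proof also shows that one of the three restart tests is unnecessary for local convergence.

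## 1 Introduction

Anderson mixing (AM) [1] speeds up a fixed-point iteration by combining earlier iterates, at the price of storing them. For minimizing a function $f:\mathbb R^d\to\mathbb R$, Wei, Bao, Liu and Yang [10] reduced this storage to one vector pair. They proved that their method, Min-AM, is equivalent to the conjugate gradient (CG) method on quadratics [10, Theorem 1]. From this they deduced that restarted Min-AM converges locally at a rate governed by the square root of the condition number [10, Theorem 2, and Theorem 6 for general mixing parameters].

The proofs in [10] occupy about ten pages, most of which estimate the vectors and coefficients of the algorithm one at a time. In this paper, we prove the same theorems without those estimates. Our contributions are the following.

- We reduce Min-AM on a quadratic to two identities, which are the CG recurrences. The Krylov properties then follow from an induction on one statement.
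- We handle the nonlinear case with one perturbation bound that applies to every quantity in the algorithm. The only estimate specific to Min-AM is a one-line lower bound on its denominators.
- We obtain constants that are independent of the dimension and of the restart test on residual growth. That test may be omitted.

The proofs use only linear algebra, calculus and Chebyshev polynomials. They assume no result from [10] and no theorem about CG.

**Related work.** The closest work is [10], from which we keep the plan of comparing a restart cycle with a run on the quadratic Taylor model. That plan goes back to analyses of restarted CG [3] and of the cyclic Barzilai–Borwein method [4], and it is applied to other restarted AM methods in [11]. For the usual restarted AM, a different route is taken in [7], which views a cycle as GMRES on a perturbed system under a conditioning hypothesis. The relation between full-memory AM and Krylov methods is established in [9]. Conjugate directions without line searches also arise in the corrected L-BFGS method of [8] and the quasi-Newton construction of [2]. Our Krylov induction is the classical one for CG [5], and bounding a perturbation operation by operation is the standard device of forward error analysis [6]. Appendix A says what is new in our use of these ideas.

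**Notations.** We write $\Delta x_k=x_{k+1}-x_k$, and $\mathcal B_\rho(x)$ for the closed Euclidean ball of radius $\rho$ about $x$. For a scalar $t$, let $t^\dagger=1/t$ if $t\ne0$, and $0^\dagger=0$. For a symmetric positive definite (SPD) matrix $A$, let $\|v\|_A=(v^{\mathrm T}Av)^{1/2}$ and $\mathcal K_n(A,v)=\operatorname{span}\{v,\dots,A^{n-1}v\}$, and set

$$E_n(v)=\min\{\|\varphi(A)v\|_A:\ \varphi\text{ is a polynomial},\ \deg\varphi\le n,\ \varphi(0)=1\}.$$

The symbol $\perp$ always refers to the Euclidean inner product.

## 2 The Min-AM scheme

Let $r_k=-\nabla f(x_k)$, and let $\beta_k>0$ be the mixing parameters. The *basic Min-AM* starts from $x_0$ and $p_0=q_0=0$, and repeats

$$
\begin{aligned}
&\omega_k=(p_k^{\mathrm T}q_k)^\dagger,\qquad \Gamma_k=\omega_k\,p_k^{\mathrm T}r_k,\\
&y_k=x_k-\Gamma_kp_k,\qquad g_k=r_k-\Gamma_kq_k,\\
&x_{k+1}=y_k+\beta_k\big(g_k-\omega_k(q_k^{\mathrm T}g_k)\,p_k\big),\\
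&\zeta_{k+1}=\omega_k\,p_k^{\mathrm T}\Delta r_k,\qquad
p_{k+1}=\Delta x_k-\zeta_{k+1}p_k,\qquad
q_{k+1}=\Delta r_k-\zeta_{k+1}q_k .
\end{aligned}\tag{1}
$$

This is [10, Algorithm 2], where $y_k$ and $g_k$ are called $x_k^{(1)}$ and $r_k^{(1)}$. That algorithm stops once $g_k=0$, although (1) remains defined afterwards.

The *restarted Min-AM* [10, Algorithm 1] has parameters $m\in\mathbb N$, $\tau\in(0,1)$ and $\eta>0$, and a counter with $m_0=0$. At iteration $k\ge1$ it tentatively sets $m_k=m_{k-1}+1$ and, with $s=k-m_k$, tests whether

$$m_k\le m,\qquad |p_k^{\mathrm T}q_k|\ge\tau\,|p_{s+1}^{\mathrm T}q_{s+1}|,\qquad \|r_k\|_2\le\eta\|r_s\|_2. \tag{2}$$

If any test fails, it resets $m_k=0$ and $p_k=q_k=0$. It then applies (1). We call $x_s$ a *restart point* if $m_s=0$. A *cycle* consists of the iterations leading from one restart point to the next.

## 3 Convergence of the Min-AM methods

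### 3.1 The basic Min-AM

We begin with the quadratic case, which covers Theorem 1 of [10] and its Corollary 1. Put $P_k=(p_1,\dots,p_k)$ and $Q_k=(q_1,\dots,q_k)$.

**Theorem 1.** *Apply the basic Min-AM to $f(x)=\frac12x^{\mathrm T}Ax-b^{\mathrm T}x$ with $A$ SPD, and let $x^*=A^{-1}b$. If $k\ge1$ and $g_0,\dots,g_{k-1}$ are nonzero, then:*

*(i) $p_k\neq0$, $\operatorname{range}(P_k)=\mathcal K_k(A,r_0)$ and $\operatorname{range}(Q_k)=A\mathcal K_k(A,r_0)$;*

*(ii) $Q_k=-AP_k$, and $p_i\perp q_j$ for distinct $i,j\le k$;*

*(iii) $g_k\perp\operatorname{range}(P_k)$, and $y_k$ minimizes $\|x-x^*\|_A$ over $x\in x_0+\mathcal K_k(A,r_0)$.*

*For every $k\ge0$, $g_k=0$ implies $x_{k+1}=x^*$, and*

$$\|x_{k+1}-x^*\|_A\le\|I-\beta_kA\|_2\,E_k(x_0-x^*). \tag{3}$$

Appendix B.1 contains the proof. Property (iii) says that $y_k$ is the $k$-th CG iterate. The equivalence with full-memory Type-I AM follows in Appendix B.2.

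### 3.2 The restarted Min-AM

For a general objective, we work under the hypothesis of [10].

**Assumption 1.** *The function $f$ has a Lipschitz continuous Hessian near a local minimizer $x^*$, and $A=\nabla^2f(x^*)$ is SPD.*

Accordingly, fix positive constants $\hat\rho,\mu,L,\hat\kappa$ such that, on $\mathcal B_{\hat\rho}(x^*)$,

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla f(x)-A(x-x^*)\|_2\le\tfrac12\hat\kappa\|x-x^*\|_2^2. \tag{4}$$

Integrating the Hessian bounds gives $\mu\|x-x^*\|_2\le\|\nabla f(x)\|_2\le L\|x-x^*\|_2$ on this ball. Let $\theta_k=\max\{|1-\beta_kL|,|1-\beta_k\mu|\}$, so that $\|I-\beta_kA\|_2\le\theta_k$.

**Theorem 2.** *Apply the restarted Min-AM under Assumption 1. Let $k\ge0$ and $s=k-m_k$, and suppose that one of the following holds:*

*(a) $\theta_j\le\theta<1$ for all $j$;*

*(b) $0<\beta\le\beta_j\le\beta'$ for all $j$, and $\|r_j\|_2\le\eta_0\|r_0\|_2$ for $j\le k$, where $\eta_0>0$.*

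*There are constants $\rho\in(0,\hat\rho]$ and $C$, independent of $k$ and $x_0$, such that $x_0\in\mathcal B_\rho(x^*)$ implies*

$$\|x_{k+1}-x^*\|_A\le\|I-\beta_kA\|_2\,E_{m_k}(x_s-x^*)+C\hat\kappa\|x_s-x^*\|_2^2, \tag{5}$$

*and consequently*

$$\|x_{k+1}-x^*\|_A\le2\theta_k\left(\frac{\sqrt{L/\mu}-1}{\sqrt{L/\mu}+1}\right)^{m_k}\|x_s-x^*\|_A+C\hat\kappa\|x_s-x^*\|_2^2. \tag{6}$$

*If $m_k=d$, then $\|x_{k+1}-x^*\|_2\le\mu^{-1/2}C\hat\kappa\|x_s-x^*\|_2^2$.*

*The constant $C$ depends only on $m,\tau,\mu,L$, together with $\theta$ in case (a) or $\beta,\beta'$ in case (b). The radius $\rho$ depends on these and on $\hat\rho$, $\hat\kappa$ and, in case (b), $\eta_0$.*

Case (a) is Theorem 2 of [10], and case (b) is its Theorem 6. Both are proved in Appendix C. The idea is that a cycle of unit size performs a bounded number of arithmetic operations and never divides by a small number. A small change in the gradient therefore causes a proportionally small change in the output.

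**Remark 1.** The proof never uses the third test in (2). Thus $C$ and $\rho$ are independent of $\eta$, and the theorem remains true if that test is deleted.

**Remark 2.** The $\beta_j$ may be chosen adaptively. The proof treats the values that were actually used as fixed numbers.

## 4 Conclusion

The deterministic convergence theory of Min-AM rests on two observations. On a quadratic, the three corrections in an iteration are applications of the same projector, and this yields CG. Near a nondegenerate minimizer, a rescaled cycle is a stable finite computation, and this carries the CG bound over to the nonlinear problem.

## A Comparisons with earlier proofs

**The quadratic case.** The proof in [10, Appendix B.2] is a simultaneous induction on four groups of properties. It excludes breakdown by two arguments by contradiction, and it identifies the iterates with those of the full orthogonalization method through oblique projections. We derive the recurrences (8) before any orthogonality is known, which leaves only the standard CG induction. A formula equivalent to the first identity in (8) occurs in [10, Appendix D.1], where it is obtained after Theorem 1 and used for eigenvalue estimation. A similar splitting of a step, into a subspace minimization and a new conjugate direction, appears in [2] for a different algorithm.

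**The nonlinear case.** Lemma 1 of [10] is proved by a simultaneous induction on fifteen estimates, of orders zero, one and two in $\|x_s-x^*\|_2$. Each of its three scalar coefficients needs a separate ratio estimate, with a further case for a vanishing numerator. The iterates are bounded through the residual-growth test. That lemma and its analogue [11, Lemma 4.4] also assume a bound on all earlier residuals.

Our scaling removes the differences in order, so that vectors and scalars obey the same invariant (11). Because this invariant controls sizes as well as errors, our Lemma 1 needs neither the residual-growth test nor a bound on earlier residuals.

## B Details of the basic Min-AM

### B.1 Proof of Theorem 1

Translate so that $x^*=0$. Then $r_k=-Ax_k$, and (1) gives $q_k=-Ap_k$ and $g_k=-Ay_k$ for all $k$. Hence

$$\Pi_k:=I-\omega_kp_kq_k^{\mathrm T}=I-(p_k^{\mathrm T}Ap_k)^\dagger p_kp_k^{\mathrm T}A$$

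is the $A$-orthogonal projector with kernel $\operatorname{span}\{p_k\}$. Since $p_k^{\mathrm T}r_j=q_k^{\mathrm T}x_j$ for every $j$, scheme (1) reads

$$y_k=\Pi_kx_k,\qquad x_{k+1}=y_k+\beta_k\Pi_kg_k=\Pi_k(I-\beta_kA)y_k,\qquad p_{k+1}=\Pi_k(x_{k+1}-x_k). \tag{7}$$

As $\Pi_k$ fixes $x_{k+1}$, the last equation says that $p_{k+1}=x_{k+1}-y_k$. Since $\Pi_{k+1}p_{k+1}=0$, we obtain

$$p_{k+1}=\beta_k\Pi_kg_k,\qquad y_{k+1}=\Pi_{k+1}y_k. \tag{8}$$

Write $\mathcal K_k=\mathcal K_k(A,r_0)$, with $\mathcal K_0=\mathcal K_{-1}=\{0\}$. We claim that, as long as $g_0,\dots,g_{k-1}\ne0$, *the vectors $p_1,\dots,p_k$ form an $A$-orthogonal basis of $\mathcal K_k$.* This is trivial for $k=0$. Whenever it holds for $k$, the vector $y_k=\Pi_k\cdots\Pi_1x_0$ equals $x_0$ minus its $A$-orthogonal projection onto $\mathcal K_k$, so

$$y_k\in x_0+\mathcal K_k,\qquad g_k\perp\mathcal K_k. \tag{9}$$

Assume the claim up to $k$, and let $g_k\neq0$. By (9), $g_k\in r_0+A\mathcal K_k\subseteq\mathcal K_{k+1}$ and $g_k\notin\mathcal K_k$. By (8), $p_{k+1}$ is $\beta_kg_k$ plus a multiple of $p_k$, so $p_{k+1}\in\mathcal K_{k+1}\setminus\mathcal K_k$. It is $A$-orthogonal to $p_k$ by (8). It is $A$-orthogonal to $\mathcal K_{k-1}$ because both $p_k$ and $g_k$ are, the latter since $A\mathcal K_{k-1}\subseteq\mathcal K_k$. As $\dim\mathcal K_{k+1}\le k+1$, the claim follows for $k+1$.

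The claim, (9) and $q_j=-Ap_j$ give (i)–(iii). If $g_j=0$, then $y_j=0$, and (7)–(8) give $y_k=x_{k+1}=0$ for all $k\ge j$, in which case (3) is trivial. For every other $k$ we have $\|y_k\|_A=E_k(x_0)$, because $x_0+\mathcal K_k=\{\varphi(A)x_0:\deg\varphi\le k,\ \varphi(0)=1\}$. Then (3) follows from the middle equation of (7), since $\Pi_k$ does not increase the $A$-norm and $I-\beta_kA$ commutes with $A^{1/2}$. $\square$

### B.2 Equivalence with the full-memory Type-I AM

On the same quadratic, full-memory Type-I AM generates a sequence from $x_0'=x_0$ as follows. Let $V_k=\operatorname{span}\{\Delta x'_0,\dots,\Delta x'_{k-1}\}$. The method takes the unique $\bar x_k\in x_0+V_k$ whose residual $\bar r_k$ is orthogonal to $V_k$, and sets $x'_{k+1}=\bar x_k+\beta_k\bar r_k$.

If $V_k=\mathcal K_k$, then $\bar x_k=y_k$ by (9). Thus $\Delta x_k'\in\beta_kg_k+\mathcal K_k$, which gives $V_{k+1}=\mathcal K_{k+1}$ unless $g_k=0$. By induction, $\bar x_k=y_k$ up to and including the step at which both equal $x^*$.

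## C Details of the restarted Min-AM

Throughout this appendix, we translate so that $x^*=0$.

### C.1 Stability of one cycle

Fix $k$ and let $s=k-m_k$. Run the basic Min-AM on the model $\hat f(x)=\frac12x^{\mathrm T}Ax$, starting from $\hat x_s=x_s$ and $\hat p_s=\hat q_s=0$, with the same numbers $\beta_s,\dots,\beta_k$. Hats denote the quantities of this run, which is not subject to any restart test.

**Lemma 1.** *Let Assumption 1 hold, let $0<\beta\le\beta_j\le\beta'$ for all $j$, and put $c=\tau\mu^3\beta^2$. There is $K\ge1$, depending only on $m,L,\beta',c$, such that*

$$\delta:=\|x_s\|_2\le\rho_1:=\min\Big\{\frac{\hat\rho}{K},\frac{c}{2K\hat\kappa}\Big\}$$

*implies $\|x_{k+1}\|_2\le K\delta\le\hat\rho$ and $\|x_{k+1}-\hat x_{k+1}\|_2\le K\hat\kappa\delta^2$.*

*Proof.* Both runs start from the same inputs: $x_s$, the numbers $\beta_j$, and the zero values of $p_s,q_s,\omega_s$. They perform the same list of operations. Each operation is a sum or difference, a product (of two scalars, of a scalar and a vector, or an inner product), a residual evaluation, or the inversion of $p_j^{\mathrm T}q_j$ for some $s<j\le k$. One pass through (1) takes at most 25 operations, so the list has length at most $N=25(m+1)$. Define

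$$M_0=\max\{1,\beta',L,c^{-2}\},\qquad M_{i+1}=2M_i^2,\qquad K=M_N.$$

If $\delta=0$, both runs stay at $0$. Otherwise, replace $f(x)$ by $\delta^{-2}f(\delta x)$ and $x_s$ by $x_s/\delta$. This divides every vector in both runs by $\delta$, and it leaves $A,\mu,L$ and the tests (2) unchanged. With $\varepsilon=\hat\kappa\delta$, we now have $\|x_s\|_2=1$ and $K\varepsilon\le c/2$, and (4) gives

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad\|\nabla f(x)-Ax\|_2\le\tfrac12\varepsilon\|x\|_2^2\qquad\text{for }\|x\|_2\le K. \tag{10}$$

Write $|\cdot|$ for both absolute value and Euclidean norm. We show that every scalar or vector $u$ available after $i$ operations, and its counterpart $\hat u$, satisfy

$$|u|,\ |\hat u|\le M_i,\qquad|u-\hat u|\le M_i\,\varepsilon. \tag{11}$$

The inputs satisfy this for $i=0$. Assume it for some $i<N$, put $M=M_i\le K$, and consider the next operation.

1. *Sum or difference.* The two results have size at most $2M$ and differ by at most $2M\varepsilon$.

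2. *Product.* The results have size at most $M^2$, and
$$|uv-\hat u\hat v|\le|u-\hat u||v|+|\hat u||v-\hat v|\le2M^2\varepsilon.$$

3. *Residual evaluation.* Since $|u|\le K$, (10) applies. The results $-\nabla f(u)$ and $-A\hat u$ have size at most $LM$ and differ by at most $\frac12M^2\varepsilon+LM\varepsilon$.

4. *Inversion of $u=p_j^{\mathrm T}q_j$.* The points $x_s$ and $x_{s+1}=x_s+\beta_sr_s$ are already available, so they lie in the ball where (10) holds. Also $p_{s+1}=\Delta x_s$ and $q_{s+1}=\Delta r_s$. Iteration $j$ passed the second test in (2), so
$$|u|\ge\tau|\Delta x_s^{\mathrm T}\Delta r_s|\ge\tau\mu|\beta_sr_s|^2\ge\tau\mu^3\beta^2=c.$$
Hence $|\hat u|\ge c-K\varepsilon\ge c/2$. The results are therefore $1/u$ and $1/\hat u$. They have size at most $2/c$ and differ by at most $2M\varepsilon/c^2$.

Since $M\ge\max\{1,L,c^{-2}\}$, in every case the sizes are at most $2M^2$ and the difference is at most $2M^2\varepsilon$. This proves (11). Apply it to $u=x_{k+1}$ and multiply by $\delta$ to undo the scaling. $\square$

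### C.2 Proof of Theorem 2

In case (a), every $\beta_j$ lies between $\beta=(1-\theta)/\mu$ and $\beta'=(1+\theta)/L$. Thus Lemma 1 is available in both cases. Put $C=\sqrt L\,K$. If $\|x_s\|_2\le\rho_1$, then Lemma 1 and (3), applied to the model run, give

$$\|x_{k+1}\|_A\le\|\hat x_{k+1}\|_A+\sqrt L\,\|x_{k+1}-\hat x_{k+1}\|_2\le\|I-\beta_kA\|_2\,E_{m_k}(x_s)+C\hat\kappa\|x_s\|_2^2 .$$

This is (5). It therefore suffices to choose $\rho$ so that all restart points up to index $k$ lie in $\mathcal B_{\rho_1}(0)$.

*Case (a).* Let $R=\min\{\sqrt\mu\,\rho_1,\ \mu(1-\theta)/(2C\hat\kappa)\}$ and $\rho=R/\sqrt L$, so that $\|x_0\|_A\le R$. If a restart point $x_t$ has $\|x_t\|_A\le R$, then $\|x_t\|_2\le\rho_1$, and (5) holds throughout its cycle. Since $E_n(x_t)\le\|x_t\|_A$, every iterate $x$ produced in that cycle, including the next restart point, satisfies

$$\|x\|_A\le\Big(\theta+\frac{C\hat\kappa R}{\mu}\Big)\|x_t\|_A\le\frac{1+\theta}{2}\|x_t\|_A\le R.$$

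Induction over the cycles completes this case. It also shows that $x_k\to0$, because a cycle has at most $m+1$ steps.

*Case (b).* Let $\rho=\rho_1\min\{1,\mu/(\eta_0L)\}$, so that $x_0\in\mathcal B_{\rho_1}(0)$. If one restart point lies in $\mathcal B_{\rho_1}(0)$, then Lemma 1 places the next one, $x_t$, in $\mathcal B_{\hat\rho}(0)$. For $t\le k$ it follows that

$$\mu\|x_t\|_2\le\|r_t\|_2\le\eta_0\|r_0\|_2\le\eta_0L\rho\le\mu\rho_1,$$

and induction completes this case too. In both cases $\rho\le\rho_1\le\hat\rho$.

To obtain (6), let $\sigma=(\sqrt{L/\mu}-1)/(\sqrt{L/\mu}+1)$, and let $T_n$ be the Chebyshev polynomial of degree $n$. If $L>\mu$, take

$$\varphi(t)=T_n\Big(\frac{L+\mu-2t}{L-\mu}\Big)\Big/\,T_n\Big(\frac{L+\mu}{L-\mu}\Big).$$

The numerator has modulus at most $1$ on $[\mu,L]$, and the denominator equals $(\sigma^n+\sigma^{-n})/2$. Hence $E_n(v)\le2\sigma^n\|v\|_A$. If $L=\mu$, the same bound follows from $\varphi(t)=(1-t/L)^n$, with $0^0=1$. So (5) implies (6).

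Finally, $\varphi(t)=\det(I-tA^{-1})$ has degree $d$, satisfies $\varphi(0)=1$ and annihilates $A$. Thus $E_d\equiv0$, and the assertion for $m_k=d$ follows from (5) and $\|v\|_2\le\mu^{-1/2}\|v\|_A$. $\square$

## D Limitations

The constant $K$ is explicit but grows doubly exponentially with $m$, so it does not give a practical convergence radius. The corresponding constant is left unspecified in [10]. As in that paper, the nonlinear result is local and assumes exact arithmetic. The eigenvalue estimates and the stochastic method of [10, Theorems 3–5] are separate results and are not treated here.
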